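# Evaluating partially implemented treatment rules: a globally convergent procedure and a computational barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

When an individualized treatment rule (ITR) is already in use, records seldom show which prescriptions resulted from it. Grolleau, Petit and Porcher proposed to evaluate such a rule with a logistic mixture fitted by expectation-maximization (EM). They conjectured that the likelihood is concave under suitable conditions, and left nonparametric models open. We show that concavity fails as soon as one prescription agrees with the rule. We then give an EM-type procedure that converges geometrically from every starting point, provided that the population varies smoothly across the rule's threshold and that patients near the threshold are representative. It applies to any convex model class with these properties and attains the usual regression rate for that class, as though implementation had been recorded. For nonparametric additive models we obtain identification, optimal rates and root-$n$ inference for the effect of the rule. Without representativeness, we prove that estimating this effect is NP-hard, even in a correctly specified and identifiable logistic model. Unless NP = RP, confidence intervals computed in polynomial time can then be nearly as wide as the bounds that use no model.

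## 1 Introduction

Guidelines and decision support tools often enter practice without a trial. Their benefit must then be judged from records in which some physicians used the rule and others did not. Agreement with the rule does not reveal who used it, since usual care may have led to the same prescription.

Grolleau, Petit and Porcher [1] formalized this as the *partially implemented ITR situation*. They wrote the propensity score as a mixture of experts [2] in which one expert, the rule, is known. They proved identifiability for logistic models with continuous covariates and fitted the mixture by EM. Two questions remained. The first is whether the fit can be relied on to find the truth; they expected this to follow from concavity of the likelihood. The second is whether flexible learners can replace the logistic models; for these they had neither an identification result nor a convergence result.

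In this paper we answer both questions. The main idea is to impute implementation from the patients near the threshold of the rule, and to correct the imputation with the current fit. The resulting iteration contracts toward the truth on the whole model class (Theorem 1). It leads to root-$n$ inference in nonparametric additive models (Theorem 2). We also show that identifiability alone cannot support such a guarantee for any polynomial-time method, unless NP = RP (Theorem 3).

For mixtures of experts, EM is known to converge to the truth locally [3]. Global guarantees exist for parametric models with Gaussian covariates [4] or well-separated Gaussian clusters [5]. Related mixtures arise in positive-unlabeled learning [6], zero-inflated regression [7] and trials with noncompliance [8], where the theory mainly concerns identifiability and the statistical properties of estimators. Our imputation adapts Abadie's complier weights [9] to the local randomization of regression discontinuity designs [10, 11]. Unlike Angrist and Rokkanen [12], we do not assume that the score is ignorable given other covariates. To our knowledge, global convergence was not previously established for the model of [1], even in the logistic case.

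Section 2 gives the model, the estimands and two examples. Section 3 presents the procedure and the theorems, and Section 4 discusses their limits. Proofs are in the supplementary material.

## 2 Setup and evaluation metrics

We observe $n\ge2$ independent copies of covariates $X$, a binary treatment $A$ and an outcome $Y$. The ITR is a known map $r$ into $\{0,1\}$. The latent variable $S$ indicates implementation and $A^{s=0}$ is the treatment under usual care, so that $A=Sr(X)+(1-S)A^{s=0}$.

We keep the causal assumptions of [1]. The rule affects the outcome only through the treatment. Given $X$, the variables $S$ and $A^{s=0}$ are independent, and the potential outcomes $(Y^{a=0},Y^{a=1})$ are independent of $A$ and of $A^{s=0}$. Let $\rho,\pi^{s=0},\pi,\mu_a$ be the conditional means of $S,A^{s=0},A,Y^a$ given $X$, and let $\tau=\mu_1-\mu_0$. Then
$$\pi=\rho r+(1-\rho)\pi^{s=0}.\tag{1}$$

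### 2.1 A probability model for departures from the rule

Let $\sigma=\operatorname{expit}$, $\psi(z)=\log(1+e^z)$ and $\varepsilon=1-2r$. Write $1-\rho=\sigma(u_\star)$ and $\pi^{s=0}=\sigma(v_\star)$. For a pair of functions $\theta=(u,v)$, put
$$f_\theta=\sigma(u)\sigma(\varepsilon v),\qquad f_\theta^\pm=\sigma(u)\sigma(\pm v).$$
Let $D=1\{A\ne r(X)\}$ indicate a departure from the rule. Equation (1) says that $E[D\mid X]=f_{\theta_\star}(X)$.

We write $r=1\{T>0\}$ for a known score $T=T(X)$. The score may be rescaled, and it may be set to $\pm2$ for patients whom one wishes to leave out of the region $|T|\le1$. Let $\kappa_h=(2h)^{-1}1\{|T|\le h\}$. We use $\|\cdot\|$ for the $L^2(P_X)$ norm, summed over the components of a vector, and $P_n$ for the sample mean. Expectations of fitted functions are taken over a new patient.

**Assumption 1 (model).** The functions $u_\star,v_\star$ lie in a known convex class $\mathcal F$ of functions bounded by $B$.

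We suppose that $\mathcal F$ is pointwise measurable and set $\mathcal D=\mathcal F-\mathcal F$. The next two assumptions involve a known integer $m\ge0$ and a constant $L$.

**Assumption 2 (smoothness at the threshold).** For all $\theta,\theta'\in\mathcal F^2$, $\phi\in\mathcal D$ and both signs, the signed measure
$$I\mapsto E\big[(f^\pm_\theta-f^\pm_{\theta'})\,\phi\,1\{T\in I\}\big]$$
has a density on $[-1,1]$ whose derivative of order $2m$ is Lipschitz with constant $L\|\theta-\theta'\|\,\|\phi\|$.

**Assumption 3 (representative threshold).** For all $\phi\in\mathcal D$ and $0<h\le1$, $\;E[\kappa_h\phi^2]\ge h^{2m}\|\phi\|^2/L$.

Assumption 2 says that nothing but the recommendation changes abruptly at the threshold. Assumption 3 says that two candidate functions cannot differ much overall and yet agree near the threshold. The factor $h^{2m}$ leaves room for differences, such as $T$ itself, that vanish on the threshold.

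### 2.2 Estimands of interest

The average rule effect (ARE) compares full implementation with usual care. The average implementation effect (AIE) compares current practice with usual care. By [1, Section 3.2.2], they equal
$$\Delta=E[(r-\pi^{s=0})\tau],\qquad \Lambda=E[(\pi-\pi^{s=0})\tau].\tag{2}$$
Without a model, equation (1) only places $\pi^{s=0}$ between $\pi$ and $1-r$. The AIE then ranges over an interval with endpoints
$$\Lambda_-=E\min\{0,(\pi+r-1)\tau\},\qquad \Lambda_+=E\max\{0,(\pi+r-1)\tau\}.\tag{3}$$
Some restriction on $\mathcal F$ is therefore unavoidable.

### 2.3 Illustrative examples

**Proposition 1.**

*(a) One continuous covariate.* Suppose that, when $|T|\le1$, $X$ is a function of $T$ and an arbitrary variable $W$, and every member of $\mathcal F$ is a polynomial of degree at most $m$ in $T$ with coefficients depending on $W$. Suppose that the law of $T$ given $W=w$ has a density $g(t\mid w)$ on $[-1,1]$ with
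$$g(t\mid w)\ge g(0\mid w)/K,\qquad |\partial_t^jg(t\mid w)|\le Kg(0\mid w)\quad(0\le j\le2m+1).$$
Then Assumption 2 holds. If also $\|\phi\|^2\le KE[\phi^21\{|T|\le1\}]$ on $\mathcal D$, then Assumption 3 holds. The constant $L$ depends only on $B,K,m$.

*(b) Additive models.* Suppose that $X$ has a positive $C^3$ density on $[-1,1]^d$. Let $T=\sum_{j=1}^d\lambda_jX_j-\lambda_0$, where at least six of $\lambda_1,\dots,\lambda_d$ are nonzero and
$$|\lambda_0|+|\lambda_j|<\sum_{l\ge1,\ l\ne j}|\lambda_l|\qquad(j=1,\dots,d).\tag{4}$$
Let $\mathcal F$ consist of the sums $\sum_j\phi_j(x_j)$, with each $\phi_j$ in a fixed Hölder ball of order $\beta\ge1$ (Lipschitz if $\beta=1$). Then Assumptions 2 and 3 hold with $m=1$.

The proof is in Appendix A. Part (a) with $m=1$ covers the logistic model of [1] with bounded covariates, when the recommendation switches as one smoothly distributed covariate crosses a cutoff. The cutoff may depend on the other covariates, which may be discrete and dependent. The last condition of (a) then holds whenever the covariates are not collinear on $\{|T|\le1\}$. Part (b) imposes no parametric form on any covariate. Condition (4) says that no single covariate settles the recommendation.

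## 3 Inference

### 3.1 A globally convergent procedure

We first settle the conjecture of [1].

**Proposition 2.** In the logistic model with intercepts, the log-likelihood is not concave on any dataset in which $A_i=r(X_i)$ for some $i$.

The proof is in Appendix C. Our alternative starts from the identity $f_\theta^++f_\theta^-=\sigma(u)$. We observe $f^+_{\theta_\star}$ below the threshold and $f^-_{\theta_\star}$ above it. On average over a narrow band, $2D$ can therefore stand in for $1-S$.

To make this accurate to higher order, let $\omega$ be the unique polynomial of degree at most $2m$ with
$$\int_0^1\omega(z)z^j\,dz=\int_{-1}^1z^j\,dz\qquad(0\le j\le2m),\tag{5}$$
and put $\omega_h=\omega(|T|/h)$. For $m=0$, $\omega=2$. For $m=1$, $\omega(z)=38-192z+180z^2$.

> **Algorithm 1.** For each $h=2^{-1},\dots,2^{-\lceil\log_2n\rceil}$, start from any $\theta^{(0)}\in\mathcal F^2$ and repeat the following steps $\lceil\log_2n\rceil$ times.
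>
> **Impute** non-implementation as $N=\sigma(u^{(k)})+\omega_h\,(D-f_{\theta^{(k)}})$.
>
> **Update the gating network:** $u^{(k+1)}=\arg\max_{u\in\mathcal F}P_n[\kappa_h\{Nu-\psi(u)\}]$.
>
> **Update the expert network:** $v^{(k+1)}=\arg\max_{v\in\mathcal F}P_n[D\varepsilon v-\sigma(u^{(k+1)})\psi(\varepsilon v)]$.
>
> **Return** the final iterate $\hat\theta=(\hat u,\hat v)$ with the smallest $P_n(D-f_\theta)^2$ among the values of $h$.

Both updates are concave problems of logistic regression type, and it suffices to solve them to within $1/n$. The ordinary E-step has the same form as our imputation, with $\{1-\sigma(u)\}/(1-f_\theta)$ in place of $\omega_h$.

We measure the size of $\mathcal F$ by any $\delta\ge n^{-1/2}$ such that
$$E\sup_{\phi\in\mathcal D,\ \|\phi\|\le\delta}\ \frac1n\sum_{i=1}^n s_i\phi(X_i)\le\delta^2,\tag{6}$$
where the $s_i$ are independent random signs. This is the standard rate for regression over $\mathcal F$ with an observed response [13].

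**Theorem 1.** Under Assumptions 1–3, there are constants $C,h_0>0$, depending only on $B,L,m$, with the following properties.

1. *(Identification.)* For all $\theta,\theta'\in\mathcal F^2$, $\;\|\theta-\theta'\|\le C\|f_\theta-f_{\theta'}\|$. In particular, the ARE and AIE are identified.
2. *(Global convergence.)* Fix $h\le h_0$. With probability at least $1-2e^{-n\delta^2}$, for all starting points and all $k$,
$$\|\theta^{(k)}-\theta_\star\|\le2^{-k}\|\theta^{(0)}-\theta_\star\|+C_h\delta,$$
where $C_h$ depends only on $B,L,m,h$.
3. *(Rate.)* With probability at least $1-4e^{-n\delta^2}$, $\;\|\hat\theta-\theta_\star\|\le C\delta$.

The proof is in Appendix B. The bias of the imputation is proportional to the current error, so iteration removes it. The bandwidth need not shrink with $n$, and the rate carries none of the loss usual in discontinuity designs.

For a linear class of dimension $d$, (6) holds with $\delta=\sqrt{d/n}$. For the additive class of Proposition 1(b), the usual entropy bounds give $\delta\asymp n^{-\beta/(2\beta+1)}$ [14, Theorem 2.7.1 and Lemma 3.4.2]. This is the optimal rate even when $S$ is recorded [15]. The procedure also gives access to the efficient estimator sought in [1].

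**Corollary 1.** Consider the logistic model in fixed dimension, with $X$ bounded and $E[XX^T]$ invertible. Let the coefficients range over a compact convex set with the true values in its interior, and let Assumptions 2 and 3 hold. With probability tending to one, the EM algorithm of [1] started at $\hat\theta$ converges geometrically to the global maximizer of the likelihood on that set.

The proof is in Appendix C.

### 3.2 Average rule effect and average implementation effect

By (2), replacing $\pi^{s=0}$ with $\sigma(\hat v)$ changes either effect by at most $\|\tau\|\,\|\hat v-v_\star\|$. In the additive model this bound is larger than $n^{-1/2}$. We remove the leading error by Riesz regression [16], for which Theorem 1 supplies both a computable first stage and the existence of the correction.

Let $J_\theta(x)\in\mathbb R^2$ be the gradient of $(u,v)\mapsto\sigma(u)\sigma(\varepsilon(x)v)$ at $\theta(x)$. Let $\mathcal G$ be the class of additive functions whose components have supremum norm and Lipschitz constant at most $R$. Split the sample into three equal folds. On the first, compute $\hat\theta$, $\hat\pi=r+\varepsilon f_{\hat\theta}$, outcome regressions $\hat\mu_0,\hat\mu_1$, and $\hat\tau=\hat\mu_1-\hat\mu_0$. On the second, solve the convex problem
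$$\hat\xi=\arg\min_{\xi\in\mathcal G^2}P_n\big[\tfrac12(J_{\hat\theta}^T\xi)^2-\hat\tau\sigma'(\hat v)\xi_2\big].$$
Set
$$\hat Z=\hat\tau+\frac{A-\hat\pi}{\hat\pi(1-\hat\pi)}(Y-\hat\mu_A),\qquad \hat U=J_{\hat\theta}^T\hat\xi\,(D-f_{\hat\theta}).$$
On the third fold, compute
$$\hat\Delta=P_n\big[\{r-\sigma(\hat v)\}\hat Z-\hat U\big],\qquad \hat\Lambda=P_n\big[\{\hat\pi-\sigma(\hat v)\}\hat Z+(A-\hat\pi)\hat\tau-\hat U\big].$$
Finally, average over the three cyclic orders of the folds.

**Theorem 2.** In the setting of Proposition 1(b), let Assumption 1 hold, let $Y$ be bounded and let $\tau$ be Lipschitz. Suppose that the $\hat\mu_a$ are uniformly bounded and that $\|\hat\mu_a-\mu_a\|=o_P(n^{-1/6})$. For every sufficiently large $R$, $\sqrt n(\hat\Delta-\Delta,\hat\Lambda-\Lambda)$ converges to a centered normal law. The sample covariance of the summands consistently estimates its covariance.

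The proof is in Appendix D.

### 3.3 Unrepresentative threshold situation

One might hope to replace Assumption 3 by identifiability. We now show that this is impossible for polynomial-time methods.

Fix any reference population with finitely many strata $j$. Each stratum has a weight $w_j$, a recommendation $r_j$, a propensity $\pi_j\in(0,1)$ and risks $\mu_{0j},\mu_{1j}\in(0,1)$, all rational. Let $\Lambda_-<\Lambda_+$ be its model-free bounds (3), and fix a rational $\eta$ with $0<6\eta<\Lambda_+-\Lambda_-$.

**Theorem 3.** There are constants $B,L,c>0$ and a family of populations, with covariates in $[-2,2]^d$ and $d$ unbounded, such that in every member:

1. a fraction $1-\eta$ of the patients follows the reference population, with strata coded by covariate vectors;
2. the logistic model with coefficients in a box satisfies Assumptions 1 and 2 with $m=1$;
3. throughout that box, $\|f_\theta-f_{\theta_\star}\|^2\ge c\,|\theta-\theta_\star|_\infty^2/d$, where $|\cdot|_\infty$ is the largest absolute coefficient;
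4. the AIE is within $3\eta$ of $\Lambda_-$ or within $3\eta$ of $\Lambda_+$.

Unless NP = RP, no randomized algorithm that samples patients and runs in time polynomial in $d$ decides between these two cases with probability at least $0.55$ on every member. Under the same condition, every polynomial-time 95% confidence interval valid on the family has, on some member, length at least $\Lambda_+-\Lambda_--6\eta$ with probability above $0.8$.

The proof is in Appendix E. By property 3, least squares computed by exhaustive search recovers the AIE from polynomially many patients. The obstacle is therefore computational, and the proof shows that it persists when the law of $(X,A,Y)$ is given exactly. Encoding Boolean variables by a sign ambiguity is familiar from mixed linear regression [17], and NP-hardness of a task based on samples appears in [18].

## 4 Discussion

Under Assumptions 1–3, failing to record implementation does not change the rate of estimation, and $O(\log^2n)$ concave fits suffice. When Assumption 3 is dropped, a correct and identifiable model may give a polynomial-time analyst almost nothing beyond the bounds (3).

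These results have limits. Theorem 3 is a worst-case statement, so particular populations that violate Assumption 3 may still be tractable. Theorem 1 requires a continuous score, and does not cover the integer-valued SOFA rule analyzed in [1]. It also relies on a correctly specified class with bounded logits, and on the causal assumptions of [1]. Finally, the weights $\omega$ are large and we have not optimized the constants. We report no simulations, and performance at clinical sample sizes remains to be studied.

# Supplementary material

The positive constants $c,C$ may change from line to line.

## A Proof of Proposition 1

By the fundamental theorem of calculus,
$$f_\theta^\pm-f^\pm_{\theta'}=V_1\,(u-u')+V_2\,(v-v'),\tag{A1}$$
where $V_1,V_2$ are fixed smooth functions of $(u,v,u',v')$.

**Part (a).** For fixed $w$, let $|\phi|_w$ be the $L^2[-1,1]$ norm of $\phi$ as a function of $t$. All norms on polynomials of degree at most $m$ are equivalent. Hence the $t$-derivatives of $V_1,V_2$ up to order $2m+1$ are bounded by $C$, and those of $\phi\in\mathcal D$ by $C|\phi|_w$. By (A1),
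$$\big|\partial_t^{2m+1}\{(f^\pm_\theta-f^\pm_{\theta'})\phi g\}\big|\le Cg(0\mid w)\,(|u-u'|_w+|v-v'|_w)\,|\phi|_w.$$
Moreover, $E[g(0\mid W)|\phi|_W^2]$ is within a factor $K$ of $E[\phi^21\{|T|\le1\}]$. Averaging over $W$ and applying Cauchy–Schwarz gives Assumption 2.

If $\phi=\sum_j\phi_jt^j$, rescaling $t$ gives $\int\kappa_h\phi^2dt\ge c\sum_jh^{2j}\phi_j^2\ge ch^{2m}|\phi|_w^2$. Therefore $E[\kappa_h\phi^2]\ge ch^{2m}E[\phi^21\{|T|\le1\}]$, which gives Assumption 3.

**Part (b).** Let $p$ be the density of $X$ and $\mathcal H$ the space of square-integrable additive functions. Centered components are orthogonal under Lebesgue measure. So $\mathcal H$ is closed, and each $\phi\in\mathcal H$ has a decomposition with $\sum_j\|\phi_j\|\le C\|\phi\|$. Call a coordinate $j$ *active* if $\lambda_j\ne0$.

*Smoothness.* Let $V\in\{1,V_1,V_2\}$. The mixed derivatives of $Vp$ in up to three distinct coordinates are bounded, because they involve only first derivatives of the additive components.

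Fix $\phi,\chi\in\mathcal H$, indices $j,l$, a smooth compactly supported function $b$, and $k\le3$. Choose four active coordinates other than $j,l$. In $\int Vp\,\phi_j\chi_l\,b^{(k)}(T)\,dx$, integrate by parts once in each of the first $k$ of them. Every resulting term, including the boundary terms, is an integral of $\phi_j\chi_l\,b(T)$ against a bounded function. Integrating $|b(T)|$ in the fourth coordinate bounds each term by $C\|\phi_j\|\|\chi_l\|\int|b|$. Summing over $j,l$,
$$|E[V\phi\chi\,b^{(k)}(T)]|\le C\|\phi\|\,\|\chi\|\int|b|.$$
Thus $E[V\phi\chi1\{T\in\cdot\}]$ has a density whose weak derivatives of orders $0$ to $3$ are bounded by $C\|\phi\|\|\chi\|$. With (A1), this gives Assumption 2.

*Representativeness.* Write $Q_t(\phi,\chi)$ for this density when $V=1$. Then
$$Q_0(\phi,\phi)=\sum_j\int\phi_j^2\,p_j+\sum_{j\ne l}\iint\phi_j\phi_l\,p_{jl},$$
where $p_j$ and $p_{jl}$ are the densities of $(X_j,T)$ and $(X_j,X_l,T)$ at $T=0$. They are bounded, and (4) bounds $p_j$ below. As in [19], the operator of this form on $\bigoplus_jL^2[-1,1]$ is an invertible operator plus a compact one. It is self-adjoint and nonnegative, so it is coercive on the orthogonal complement of its kernel.

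For an element of the kernel, $\phi$ vanishes almost everywhere on the section $\{T=0\}$ of the cube. Given $j$, choose distinct active $l,l'\ne j$. Apply the tangential operator $(\lambda_l\partial_j-\lambda_j\partial_l)(\lambda_{l'}\partial_j-\lambda_j\partial_{l'})$ in the sense of distributions. This gives $\lambda_l\lambda_{l'}\phi_j''=0$, on all of $(-1,1)$ by (4). So $\phi$ is affine, and hence a multiple of $T$.

Every $\phi\in\mathcal H$ can therefore be written as $\chi+zT$, with $z\in\mathbb R$ and $Q_0(\chi,\chi)\ge c\|\chi\|^2$. We have $\int t\kappa_h\,dt=0$ and $Q_0(1,1)>0$, and $Q_t$ is Lipschitz in $t$. So for $h$ at most some $h_1$,
$$\begin{aligned}E[\kappa_h\phi^2]&=\int\kappa_h\{Q_t(\chi,\chi)+2ztQ_t(\chi,1)+z^2t^2Q_t(1,1)\}\,dt\\&\ge c\|\chi\|^2-Ch^2|z|\,\|\chi\|+ch^2z^2\ \ge\ ch^2\|\phi\|^2.\end{aligned}$$
For $h_1\le h\le1$, use $\kappa_h\ge h_1\kappa_{h_1}$. ∎

## B Proof of Theorem 1

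Here $c,C$ depend only on $B,L,m$, unless stated otherwise.

**Lemma 1.** For $\theta,\theta'\in\mathcal F^2$, $\phi\in\mathcal D$ and $0<h\le1$,
$$\big|E\big[\kappa_h\{\omega_h(f_\theta-f_{\theta'})-\sigma(u)+\sigma(u')\}\phi\big]\big|\le Ch^{2m+1}\|\theta-\theta'\|\,\|\phi\|.$$

*Proof.* Let $H^\pm$ be the densities in Assumption 2, and let $\nu(t)=\kappa_h(t)\{\omega(|t|/h)1\{t>0\}-1\}$. Since $\sigma(u)=f_\theta^++f^-_\theta$, the expectation equals
$$\int\nu(-t)H^+(t)\,dt+\int\nu(t)H^-(t)\,dt.$$
By (5), $\nu$ is orthogonal to polynomials of degree at most $2m$. It is supported on $[-h,h]$ and $\int|\nu|\le C$. Subtracting from $H^\pm$ their Taylor polynomials of degree $2m$ at $0$ gives the bound. ∎

**Lemma 2.** Let $O=(X,A)$. Let $\ell(o,z)$ be $M$-Lipschitz in $z\in[-2B,2B]^3$, with $\ell(o,0)=0$, and let $\gamma>0$. With probability at least $1-e^{-n\delta^2}$, for all $\phi\in\mathcal D^3$,
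$$(P_n-E)\,\ell(O,\phi(X))\le\gamma\|\phi\|^2+C'\delta^2,$$
where $C'$ depends only on $B,M,\gamma$.

*Proof.* This is a standard localization argument. Let $Z_j$ be the supremum of the left side over $\|\phi\|\le j\delta$. Since $\mathcal D$ is convex and contains $0$, the left side of (6) at radius $j\delta$ is at most $j\delta^2$. The vector contraction inequality [20] bounds the Rademacher average of the composed class by $\sqrt2M$ times the sum of those of the three coordinates. By symmetrization, $EZ_j\le6\sqrt2Mj\delta^2$.

For centered functions bounded by $b$, with variances at most $\varsigma^2$, Bousquet's inequality [21] gives $Z_j\le2EZ_j+\varsigma\sqrt{2y/n}+2by/n$ with probability at least $1-e^{-y}$. Take $\varsigma=Mj\delta$, $b=8BM$ and $y=(j+1)n\delta^2$. Then $Z_j\le C'j^{3/2}\delta^2$ for all $j\ge1$, except with probability $\sum_je^{-(j+1)n\delta^2}\le e^{-n\delta^2}$. On that event the left side is at most $C'\delta^{1/2}(\|\phi\|+\delta)^{3/2}$. Young's inequality completes the proof. ∎

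**Part 1.** Take $\phi=u-u'$. Since $\sigma'\ge c$ on $[-B,B]$, Assumption 3 and Lemma 1 give
$$ch^{2m}\|\phi\|^2\le E[\kappa_h\{\sigma(u)-\sigma(u')\}\phi]\le Ch^{-1}\|f_\theta-f_{\theta'}\|\|\phi\|+Ch^{2m+1}\|\theta-\theta'\|\|\phi\|.$$
From $\sigma(\varepsilon v)=f_\theta/\sigma(u)$ we also have $|v-v'|\le C(|f_\theta-f_{\theta'}|+|u-u'|)$. Together these yield
$$\|\theta-\theta'\|\le Ch^{-2m-1}\|f_\theta-f_{\theta'}\|+Ch\|\theta-\theta'\|.$$
Choose $h$ with $Ch\le1/2$.

**Part 2.** Write $(u,v)=\theta^{(k+1)}$, and put $e=\|\theta^{(k)}-\theta_\star\|$, $e_u=\|u-u_\star\|$ and $e_v=\|v-v_\star\|$.

The gating update ensures $P_n\ell_1\ge-\delta^2$, where
$$\ell_1=\kappa_h\{N(u-u_\star)-\psi(u)+\psi(u_\star)\}.$$
We have $E[N\mid X]=\sigma(u^{(k)})-\omega_h(f_{\theta^{(k)}}-f_{\theta_\star})$, and
$$\psi(u)-\psi(u_\star)\ge\sigma(u_\star)(u-u_\star)+c(u-u_\star)^2.$$
Lemma 1 and Assumption 3 therefore give $E\ell_1\le Ch^{2m+1}e\,e_u-ch^{2m}e_u^2$.

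Now $\ell_1$ is a Lipschitz function of the values of $(u^{(k)}-u_\star,v^{(k)}-v_\star,u-u_\star)$ and vanishes when they do. Apply Lemma 2 with $\gamma=h^{2m+2}$, and divide by $h^{2m}$:
$$ce_u^2\le Ch\,e\,e_u+h^2(e+e_u)^2+C_h\delta^2.$$
For $h$ below a constant, it follows that
$$e_u\le C_1he+C_h\delta,\tag{B1}$$
with $C_1$ independent of $h$.

The expert update ensures $P_n\ell_2\ge-\delta^2$, where
$$\ell_2=D\varepsilon(v-v_\star)-\sigma(u)\{\psi(\varepsilon v)-\psi(\varepsilon v_\star)\}.$$
By the same convexity bound,
$$E\ell_2\le E[\{\sigma(u_\star)-\sigma(u)\}\sigma(\varepsilon v_\star)\varepsilon(v-v_\star)]-ce_v^2\le e_ue_v-ce_v^2.$$
Lemma 2 with $\gamma=c/4$ yields
$$e_v\le C_2(e_u+\delta),\tag{B2}$$
with $C_2$ independent of $h$.

Choose $h_0\le1/2$ so that (B1) applies and $(1+C_2)C_1h_0\le1/2$. Then $e_u+e_v\le e/2+C_h\delta$. The two events from Lemma 2 are uniform over $\mathcal D^3$, so they cover all starting points and all iterations at once. Iterating proves part 2.

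**Part 3.** If $n<2/h_0$, the claim follows from $\delta\ge n^{-1/2}$ and boundedness. Otherwise the grid contains the largest dyadic $h\le h_0$. By part 2, its final iterate $\tilde\theta$ satisfies $\|\tilde\theta-\theta_\star\|\le C\delta$.

Let $\ell_\theta=(D-f_\theta)^2-(D-f_{\theta_\star})^2$. By part 1, $E\ell_\theta=\|f_\theta-f_{\theta_\star}\|^2$ lies between two constant multiples of $\|\theta-\theta_\star\|^2$. Lemma 2, applied to $\pm\ell_\theta$ with small $\gamma$, gives
$$c\|\hat\theta-\theta_\star\|^2-C\delta^2\le P_n\ell_{\hat\theta}\le P_n\ell_{\tilde\theta}\le C\delta^2.\qquad∎$$

## C Proofs for the logistic likelihood

**Proposition 2.** Set all slopes to zero, and let $P_i$ be the probability of $A_i$ under usual care. The log-likelihood is $l(\rho)=\sum_i\log\{\rho(1-D_i)+(1-\rho)P_i\}$, so
$$l'(0)=\sum_i(1-D_i)/P_i-n.$$
Choose the expert's intercept so that $P_i<1/n$ for one patient with $D_i=0$. Then $l'(0)>0$. As a function of the gating intercept $z$, $l(\sigma(z))$ has a finite limit at $-\infty$ and exceeds that limit somewhere. A concave function on $\mathbb R$ with a finite limit at $-\infty$ is nonincreasing, so this function is not concave. ∎

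**Corollary 1.** By part 1 of Theorem 1, the model is identifiable and its Fisher information $I$ is positive definite. The maximum likelihood estimator is thus consistent. With probability tending to one it is an interior point, and hence a fixed point of the EM map $M_n$, whose M-step is strictly concave.

By the uniform law of large numbers and the implicit function theorem, $M_n$ and its derivative converge in probability to their population versions, uniformly near $\theta_\star$. The population derivative at $\theta_\star$ is $\mathrm{Id}-I_c^{-1}I$, where $I_c\succeq I$ is the complete-data information [22]. Its norm in the inner product defined by $I_c$ is less than one.

With probability tending to one, $M_n$ therefore has Lipschitz constant bounded away from one on a fixed ball around $\theta_\star$. Both $\hat\theta$ and the maximum likelihood estimator converge to the center of this ball. The iterates thus remain in it and converge geometrically. ∎

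## D Proof of Theorem 2

*Step 1: the correction exists.* Write $J=J_{\theta_\star}$, and let $\zeta$ be a pair of Lipschitz additive functions. Apply part 1 of Theorem 1 to $\theta_\star$ and $\theta_\star+z\zeta$, in a fixed Lipschitz additive class of larger radius, and let $z\to0$. This gives
$$\|\zeta\|\le C\|J^T\zeta\|,\tag{D1}$$
which extends to $\mathcal H^2$ by density. By the Riesz representation theorem, there is $\xi_\star\in\mathcal H^2$ with
$$E[(J^T\xi_\star)(J^T\zeta)]=E[\tau\sigma'(v_\star)\zeta_2]\qquad\text{for all }\zeta\in\mathcal H^2.\tag{D2}$$

*Step 2: it is Lipschitz.* Write $\xi_\star=\sum_j\xi^j(x_j)$. Testing (D2) against functions of $x_j$ gives
$$M_j(x_j)\xi^j(x_j)+\sum_{l\ne j}\int M_{jl}(x_j,x_l)\xi^l(x_l)\,dx_l=b_j(x_j).$$
Here $M_j,M_{jl}$ are the integrals of $JJ^Tp$ over the remaining coordinates, and $b_j$ is that of $(0,\tau\sigma'(v_\star))^Tp$.

The matrix $JJ^Tp$ is Lipschitz on each side of the hyperplane $T=0$. Integration over an active coordinate smooths its jump, so $M_j$ and $M_{jl}$ are Lipschitz, as is $b_j$. By (D1), $M_j\succeq c\,\mathrm{Id}$. Hence each $\xi^j$ is Lipschitz, and $\xi_\star\in\mathcal G^2$ for large $R$.

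*Step 3: it can be estimated.* Let $e=\|\hat\theta-\theta_\star\|$, which is $O_P(n^{-1/3})$ by Theorem 1. Let $e'=\sum_a\|\hat\mu_a-\mu_a\|$ and $\zeta=\hat\xi-\xi_\star$. Condition on the first fold. The expected criterion at $\hat\xi$, minus that at $\xi_\star$, equals
$$\tfrac12\|J_{\hat\theta}^T\zeta\|^2+E[(J_{\hat\theta}^T\xi_\star)(J_{\hat\theta}^T\zeta)-\hat\tau\sigma'(\hat v)\zeta_2].$$
By (D1), (D2) and boundedness, this is at least $c\|\zeta\|^2-Ce^2-C(e+e')\|\zeta\|$. Its empirical version is nonpositive. Lemma 2 for the class $\mathcal G$ gives $\|\zeta\|=O_P(n^{-1/3}+e')$.

*Step 4: the bias is negligible.* Condition on the first two folds, and put $\epsilon_n=e(e+e'+\|\zeta\|)=o_P(n^{-1/2})$. A Taylor expansion and (D2) give
$$E\hat U=-E[(J^T\xi_\star)J^T(\hat\theta-\theta_\star)]+O(\epsilon_n)=-E[\tau\{\sigma(\hat v)-\sigma(v_\star)\}]+O(\epsilon_n).$$
Direct calculation also gives
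$$|E[\hat Z\mid X]-\tau|\le C|\hat\pi-\pi|\sum_a|\hat\mu_a-\mu_a|,\qquad E[(A-\hat\pi)\hat\tau]=E[(\pi-\hat\pi)\tau]+O(ee').$$
Comparing with (2), the two summands have means $\Delta+O(\epsilon_n)$ and $\Lambda+O(\epsilon_n)$.

The summands are bounded, and they converge in $L^2$, in probability, to their versions with the true functions. By Chebyshev's inequality, each estimator equals the sample mean of its limiting summand up to $o_P(n^{-1/2})$. The central limit theorem and the law of large numbers complete the proof. ∎

## E Proof of Theorem 3

We use the theorem of Valiant and Vazirani [23]: if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean formula that has exactly one, then NP = RP. Constants below depend only on the reference population and $\eta$.

*Step 1: encoding a formula.* Write the formula as a circuit of NAND gates with wires $0,\dots,k$, where wire $0$ is the output. Represent true by $1$ and false by $-1$, and require $z_0=1$. A gate with inputs $i,i'$ and output $i''$ is respected exactly when $z_i+z_{i'}+2z_{i''}-z_0=\pm1$. Otherwise this number is $\pm3$ or $-5$.

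Let $\mathcal Y\subset\mathbb R^{k+1}$ consist of the signed basis vectors $\pm\mathbf e_i$ and of $\mathbf e_i+\mathbf e_{i'}+2\mathbf e_{i''}-\mathbf e_0$ for each gate. For a uniquely satisfiable formula, exactly one $z$ has $z_0=1$ and $y^Tz=\pm1$ for all $y\in\mathcal Y$.

*Step 2: two explanations of each stratum.* Put $f_j=|\pi_j-r_j|$, $\varepsilon_j=1-2r_j$ and $F_j(u,v)=\sigma(u)\sigma(\varepsilon_jv)$. The curve $F_j=f_j$ is the graph
$$\varepsilon_jv=G_j(u):=\log f_j+\log(1+e^{-u})-\log(1-f_j-f_je^{-u}),$$
and $G_j$ is strictly convex. Along this curve, $\sigma(v)$ takes every value strictly between $\pi_j$ and $1-r_j$.

We can therefore choose distinct points $\vartheta_j^\pm$ on the curve, with rational expits, such that using all the $\vartheta_j^+$ gives the reference population an AIE within $\eta$ of $\Lambda_+$, and likewise for $\vartheta_j^-$ and $\Lambda_-$. Write $\vartheta_j^\pm=\bar\vartheta_j\pm\alpha_j$.

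*Step 3: the populations.* There is one population for each uniquely satisfiable formula and each wire $i^*$. The covariates are an intercept, the score $T$ and, for each stratum, an indicator and a block of $k+1$ coordinates.

Let $[j,y,\pm]$ be the profile with indicator $j$ equal to one, block $j$ equal to $y$, $T=\pm2$, and all other indicators and blocks zero. Write $[j,y]$ when the sign makes $r=r_j$. Patients come from four groups:

1. with probability $1-\eta$, the profile is $[j,\mathbf e_{i^*}]$, with $j$ drawn according to the weights $w_j$;
2. with probability $\eta/3$, $T$ is uniform on $[-1,1]$ and all indicators and blocks are zero;
3. with probability $\eta/3$, the profile is uniform among the $[j,0,\pm]$ and $[j,\mathbf e_0,\pm]$;
4. with probability $\eta/3$, the profile is uniform among the $[j,y]$, $y\in\mathcal Y$.

Each covariate has a pair of coefficients, one for $u_\star$ and one for $v_\star$. The pair is zero for the intercept and $T$, is $\bar\vartheta_j$ for indicator $j$, and is $z_i\alpha_j$ for coordinate $i$ of block $j$. The potential outcomes are Bernoulli with means $\mu_{aj}$, or $1/2$ in group 2. Given $X$, the variables $S,A^{s=0},Y^{a=0},Y^{a=1}$ are independent.

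In groups 1 and 4 the logits are $\bar\vartheta_j+(y^Tz)\alpha_j\in\{\vartheta_j^+,\vartheta_j^-\}$, so the probability of a departure is $f_j$. In groups 2 and 3 the logits involve only $z_0=1$. Thus property 1 holds, and *the law of $(X,A,Y)$ can be written down without knowing $z$*.

Since $|(\pi-\pi^{s=0})\tau|\le1$, the AIE is within $3\eta$ of $\Lambda_+$ if $z_{i^*}=1$, and of $\Lambda_-$ otherwise. This is property 4.

Every profile has $\ell_1$ norm at most 9. Logits are therefore bounded on a coefficient box of constant radius that contains the truth. Proposition 1(a), with $W$ the group label, gives Assumption 2. This is property 2.

*Step 4: identifiability.* Take $\theta$ in the box and let $e=\sqrt d\,\|f_\theta-f_{\theta_\star}\|$. Every profile in groups 3 and 4 has probability at least $c/d$, so $|f_\theta-f_{\theta_\star}|\le Ce$ at each of them.

Group 2 alone satisfies all the conditions of Proposition 1(a). By part 1 of Theorem 1, the coefficients of the intercept and $T$ are within $Ce$ of zero. The map $(u,v)\mapsto(\sigma(u)\sigma(v),\sigma(u)\sigma(-v))$ is bi-Lipschitz on bounded sets. Group 3 therefore places the coefficients of indicator $j$, and of coordinate $0$ of block $j$, within $Ce$ of the truth.

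Let $\alpha$ be the coefficient pair of coordinate $i$ of block $j$. The profiles $[j,\pm\mathbf e_i]$ give
$$F_j(\bar\vartheta_j+\alpha)=f_j+O(e),\qquad F_j(\bar\vartheta_j-\alpha)=f_j+O(e).$$
An exact solution describes a chord of the curve with midpoint $\bar\vartheta_j=(\bar u,\bar v)$. Since $G_j(\bar u+t)+G_j(\bar u-t)$ is strictly increasing in $|t|$, the only exact solutions are $\pm\alpha_j$. The Jacobian is invertible at both, because tangents at distinct points of the curve are not parallel. By compactness and the inverse function theorem, $\alpha$ is within $Ce$ of $z'_i\alpha_j$ for some sign $z_i'$. We may take $z'_0=1$.

Suppose that $z'$ violates a gate, with associated vector $y$. Then $|y^Tz'|\in\{3,5\}$. A line meets the curve at most twice, so $F_j(\bar\vartheta_j+(y^Tz')\alpha_j)\ne f_j$, which forces $e\ge c$. For $e<c$ we thus have $z'=z$ in every block, and $|\theta-\theta_\star|_\infty\le Ce$. For $e\ge c$ the same bound holds because the box is bounded. This is property 3.

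*Step 5: the reduction.* The observed law involves only rational weights, a uniform variable and finitely many fixed algebraic numbers. It can be simulated from the formula in polynomial time with exponentially small error.

Suppose that an algorithm decides between the two cases with probability at least $0.55$. For each wire $i^*$, run it on $O(\log k)$ independent simulated datasets and take the majority. This recovers all of $z$ with probability at least $1/2$, so NP = RP.

Finally, suppose that a polynomial-time 95% interval is shorter than $\Lambda_+-\Lambda_--6\eta$ with probability at least $0.2$ on every member. If it meets exactly one of the intervals $[\Lambda_\pm-3\eta,\Lambda_\pm+3\eta]$, report that one; otherwise toss a coin. It meets only the correct interval with probability at least $0.15$, and only the wrong one with probability at most $0.05$. This decision is correct with probability at least $0.55$, so again NP = RP. ∎
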